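# Between the Nominal and the Worst Case: Critical Temperatures of Risk-Averse Multi-Population Mean-Field Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the risk-averse mean-field games of Jeloka, Ganguly and Tsiotras, each population guards against every dynamically feasible deviation of the others within total-variation radius $\varepsilon$. For $\varepsilon=0$ and $\varepsilon=1$, the entropy-regularized game is contractive once the temperature $\beta$ exceeds the Lipschitz constant of the rewards. We ask what temperature is needed in between, and find that it does not interpolate between the endpoints. Fix $\varepsilon\in(0,1)$ and normalize the Lipschitz constant to one. For deterministic dynamics with $n$ states and horizon $T$, the worst-case temperature for uniqueness is $n^{(1+o(1))T}$ as $n,T\to\infty$. For stochastic dynamics it is infinite, already with six states and one step. Further, we determine the accuracy that remains attainable. At every temperature $\beta\ge12$, fixed-point iteration reaches exploitability $O(\varepsilon^2(1-\varepsilon)/\beta)$ in polynomial time, and improving on this by a universal constant factor is PPAD-hard.

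## 1. Introduction

Entropy regularization is a standard route to uniqueness and convergence in mean-field games [2]. Jeloka, Ganguly and Tsiotras [7] brought it to *risk-averse multi-population mean-field games* (RA-MP-MFGs). They prove that the best response contracts when
$$\beta>\max_j L_j\quad(\varepsilon=1),\qquad\quad \beta>\max_j\,(L_j+2L_j^a\Lambda_{j,\varepsilon})\quad(0<\varepsilon<1).$$
Here $L_j$ and $L^a_j$ are Lipschitz constants of the rewards. The constant $\Lambda_{j,\varepsilon}$ depends on the geometry of the ambiguity sets. It is shown to be finite but is not estimated, and the authors note that the condition may be conservative.

No geometric constant is needed at $\varepsilon=0$ or $\varepsilon=1$. None is needed at any radius if the deviations are not required to be dynamically feasible (Remark 2). It is therefore natural to ask whether $\Lambda_{j,\varepsilon}$ can be removed. *Can partial risk aversion destabilize a game that is stable under both no risk aversion and complete risk aversion?*

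**A motivating example.** Suppose that a deviation of size $y_t$ displaces mass in $K$ places at time $t$, and that all but one of these displacements cancel a step later. A worst case that spends its whole budget in every period satisfies
$$Ky_t+y_{t-1}=\text{constant}.$$
A small change in the opponent's nominal flow changes the budget available in the last period. That change is multiplied by $-K$ at every step back in time. The flow that a population guards against can thus move exponentially more than the flow its opponent actually follows.

**Contributions.** We normalize the rewards to have Lipschitz constant at most one.

- **(Cont-a)** For deterministic dynamics, the worst-case temperature for uniqueness is $n^{(1+o(1))T}$. A single game gives the lower bound on a whole interval $[\delta,1-\delta]$ of radii.
- **(Cont-b)** For stochastic dynamics, no temperature depending only on the radius, the size of the rewards and the dimensions guarantees uniqueness.
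- **(Cont-c)** Unless PPAD can be solved in polynomial time, the best efficiently attainable exploitability at high temperature is $\Theta(\varepsilon^2(1-\varepsilon)/\beta)$, with universal constants.

The main text states the theorems informally. Precise statements and proofs are in Appendices B–F, and Appendix A is a roadmap.

**Related Work.** The closest result is [7, Theorem 4]. It shows that each fixed game eventually becomes contractive, and we determine how late this can happen. Cui and Koeppl [2] prove high-temperature contraction for risk-neutral games. Mazumdar, Panaganti and Shi [11] show that risk aversion together with bounded rationality can make equilibria tractable; see also [5]. For the ambiguity sets of [7], we find that risk aversion can undo the tractability that bounded rationality provides.

Lanzetti et al. [8] study static games with ambiguity about opponents and prove membership in PPAD. PPAD-hardness is known for unregularized mean-field games [14] and for zero-sum games with uncertain rewards [12]. Our hard instances are regularized at an arbitrarily high temperature, and their nominal versions have arbitrarily small contraction factors.

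The proofs use the strong-concavity argument of [7], the sensitivity theory of linear programs [1, 6, 10], and the Pure-Circuit problem [3].

## 2. Preliminaries: RA-MP-MFGs

**Notation.** We write $[m]=\{1,\dots,m\}$ and $s_+=\max(s,0)$. For probability vectors, $d_{\rm TV}(P,Q)=\frac12\|P-Q\|_1$ and $H(P,Q)=\|\sqrt P-\sqrt Q\|_2$. For a flow or a tuple of flows, $\|\cdot\|$ is the largest $\ell^1$-norm over times and populations.

**Setting.** We use the model of [7] under its Assumptions 2 and 3.

- **(D-a)** There are $M$ populations, a horizon $T$, a set $\mathcal X$ of $n$ states, and a finite action set $\mathcal U$.
- **(D-b)** Population $j$ has initial law $\mu_0^j$ and kernels $f^j_t(\cdot|x,u)$. The dynamics are *deterministic* if every kernel is a point mass.
- **(D-c)** A Markov policy $\pi^j$ induces an occupation measure $o^j$, a state flow $\xi(o^j)$, and a law $P_{o^j}$ on state–action paths. The occupation measures form a polytope $\mathcal O^j$, and the state flows form a polytope $\mathcal F^j$.
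- **(D-d)** The rewards are
$$r^j_t(x,\mu^j,\nu^{-j})=b^j_t(x,\mu^j)+\sum_{k\ne j}\sum_y A_t^{j,k}(x,y)\nu^k(y),$$
where $b^j_t(x,\cdot)$ is $\ell_{j,t}$-Lipschitz in $\ell^1$. The reward at time $0$ is a constant and is omitted.

Set
$$L_j=\sum_{t=1}^T\ell_{j,t},\qquad L_j^a=\sum_{t=1}^T\sum_{k\ne j}\max_{x,y}|A^{j,k}_t(x,y)|,\qquad L=\max_j(L_j+L^a_j).$$

**Objective.** For $\mu^k\in\mathcal F^k$, let
$$\mathcal W^k(\mu^k)=\{\nu\in\mathcal F^k:\ d_{\rm TV}(\nu_t,\mu_t^k)\le\varepsilon\text{ for all }t\},\qquad \mathcal W_j(\mu)=\prod_{k\neq j}\mathcal W^k(\mu^k).$$
Against a profile $o$ with flow $\mu$, a candidate $\tilde o\in\mathcal O^j$ with flow $\tilde\xi$ and policy $\tilde\pi$ receives
$$\Phi_j(\tilde o;o)=\min_{\nu\in\mathcal W_j(\mu)}\sum_{t=1}^T\langle\tilde\xi_t,r^j_t(\cdot,\mu^j_t,\nu_t)\rangle,\qquad \Phi_{j,\beta}(\tilde o;o)=\Phi_j(\tilde o;o)+\beta\,\mathcal E(\tilde o).$$
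The entropy $\mathcal E(\tilde o)=-\mathbb E^{\tilde\pi}\sum_{t<T}\log\tilde\pi_t(u_t|x_t)$ is continuous and concave on $\mathcal O^j$. The maximizer $\mathrm{Br}_j(o)$ of $\Phi_{j,\beta}(\cdot;o)$ is unique and continuous in $o$ [7]. An *equilibrium* is a fixed point of $\mathrm{Br}=(\mathrm{Br}_j)_j$. We write $\Gamma_\beta$ for the induced map on flows.

**Definition 1 (Exploitability).** The population-wise exploitability of $o$ in the regularized game is $\phi(o)=\max_j\phi_j(o)$, where
$$\phi_j(o)=\Phi_{j,\beta}(\mathrm{Br}_j(o);o)-\Phi_{j,\beta}(o^j;o).$$

## 3. Critical Temperatures

**Definition 2 (Critical temperature).** Let $\beta_c(\varepsilon;n,T)$ be the supremum of the temperatures at which some game with $L\le1$, $n$ states and horizon $T$ has two distinct equilibrium flows. Let $\beta_c^{\det}(\varepsilon;n,T)$ be the same supremum over deterministic dynamics. The numbers of populations and actions are unrestricted.

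By [7, Theorem 3], $\beta_c(1;n,T)\le1$. The same argument gives $\beta_c(0;n,T)\le1$; see Lemma 2. Every other radius behaves differently.

> **Theorem 1 (Deterministic dynamics, informal).** For $0<\varepsilon<1$, $n\ge11$ and $T\ge3$,
> $$\frac{\min(\varepsilon,1-\varepsilon)}{64}\Big\lfloor\frac{n-8}{3}\Big\rfloor^{T-2}\ \le\ \beta_c^{\det}(\varepsilon;n,T)\ \le\ 3T\,n^{T+3}.$$
> In particular, $\log\beta_c^{\det}\sim T\log n$ as $n,T\to\infty$.

The proof is in Appendix D. The theorem implies that no valid choice of $\Lambda_{j,\varepsilon}$ is polynomial in the size of the game.

**Remark 1.** The grid example of [7] has 25 states and horizon 12. Our construction gives a deterministic game with these two dimensions and 20 actions. For $\varepsilon\in\{0,1\}$ it is contractive at every $\beta>1$. For every $\varepsilon\in[0.1,0.9]$ it has at least three equilibria at every $\beta\le15{,}000$.

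With stochastic dynamics, a long horizon is unnecessary.

> **Theorem 2 (Stochastic dynamics, informal).** For every $0<\varepsilon<1$, $\beta_c(\varepsilon;6,1)=\infty$. Two populations and $O(1/(1-\varepsilon))$ actions suffice.

The proof is in Appendix E. In both constructions $\Gamma_\beta$ also has an orbit of period two, so fixed-point iteration can fail to converge.

## 4. Exploitability at High Temperature

Without contraction, one can still hope for a good approximate equilibrium. The exploitability does contract, up to an additive term that is independent of the dynamics.

> **Theorem 3 (Convergence to a floor, informal).** For $\varepsilon\in[0,1]$ and $\beta\ge12L$,
> $$\phi(\mathrm{Br}(o))\le\tfrac12\phi(o)+256\,\varepsilon^2(1-\varepsilon)\,L^2/\beta .$$

The additive term vanishes at both endpoints. In between, its dependence on $\varepsilon$, on $1-\varepsilon$ and on $\beta$ is optimal among all efficient algorithms, unless PPAD is easy.

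> **Theorem 4 (The floor is optimal, informal).** Fix $0<\varepsilon<1$ and $\beta\ge12$, and consider games with $L\le1$. Exploitability $600\,\varepsilon^2(1-\varepsilon)/\beta$ is attainable in polynomial time. Attaining $10^{-10}\varepsilon^2(1-\varepsilon)/\beta$ is PPAD-hard, even with six states and $T=1$.

Both theorems are proved in Appendix F. We have not optimized the constants.

## 5. Conclusion

At every intermediate radius, dynamically feasible ambiguity can raise the temperature needed for uniqueness exponentially, or without bound. It also creates a computational barrier at exploitability of order $\varepsilon^2(1-\varepsilon)/\beta$. These are worst-case statements, and the constructions use carefully balanced data. We do not know whether a random perturbation of the data restores a polynomial threshold. Our reduction uses many populations and stochastic kernels, and the corresponding barrier for two populations or for deterministic dynamics remains open.

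# Appendix

## A. Technical summary and a roadmap

- **(Res-a) Main theorems.** Appendix D realizes the recursion of the motivating example and proves a matching sensitivity bound. Appendix E builds a one-step amplifier with arbitrary gain. Appendix F proves Theorem 3 and connects the amplifiers into a circuit.
- **(Res-b) Auxiliary results.** Lemmas 1–3 concern best responses. Lemma 4 controls the motion of the ambiguity set. Lemma 5 computes the worst case in the one-step amplifier.

We use $\|P-Q\|_1\le2H(P,Q)$, $H^2\le\mathrm{KL}$, Pinsker's inequality, and the fact that marginalization increases none of these distances. We abbreviate $H(P_o,P_{o'})$ to $H(o,o')$. We also use three published results.

**(F1) Hoffman's bound [6].** For every matrix $A$ there is a constant $C$ with the following property. Whenever $\{v:Av\le b\}$ is nonempty, the distance from any $x$ to this set is at most $C\|(Ax-b)_+\|_\infty$.

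**(F2) Sensitivity of linear programs [1], [13, §10.4].** Let $A$ be an integer matrix with $N$ columns whose subdeterminants have absolute value at most $D$. Suppose $\min\{cx:Ax\le b\}$ and $\min\{cx:Ax\le b'\}$ are finite. Then for each optimizer $x$ of the first program there is an optimizer $x'$ of the second with $\|x-x'\|_\infty\le ND\|b-b'\|_\infty$.

**(F3) Pure-Circuit [3, Theorem 2.1].** An instance has nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. It is PPAD-complete to assign values in $\{0,1,\bot\}$ to the nodes subject to these rules.

- A NOR gate has two inputs and one output. The output is $1$ if both inputs are $0$, and is $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

## B. Best responses

By (D-d),
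$$\sum_{t=1}^T\|r^j_t(\cdot,\mu_t^j,\nu_t)-r^j_t(\cdot,\mu'^j_t,\nu'_t)\|_\infty\le L_j\|\mu^j-\mu'^j\|+L_j^a\|\nu-\nu'\|.\tag{1}$$
The first lemma is a relative-entropy form of [7, Lemma 2]. It rests on a standard identity for regularized control; see [9].

> **Lemma 1 (Growth).** For every profile $o$ and every $\tilde o\in\mathcal O^j$,
> $$\Phi_{j,\beta}(\mathrm{Br}_j(o);o)-\Phi_{j,\beta}(\tilde o;o)\ge\beta\,\mathrm{KL}(P_{\tilde o}\|P_{\mathrm{Br}_j(o)}).$$

*Proof.* Before minimization over $\nu$, the regularized objective is continuous, concave in $\tilde o$ and affine in $\nu$. It therefore has a saddle point $(\mathrm{Br}_j(o),\nu^*)$. Let $r_t$ be the rewards at $\nu^*$, with $r_0=0$. Define
$$V_T=r_T,\qquad Q_t=r_t+f_tV_{t+1},\qquad V_t=\beta\log\sum_ue^{Q_t(\cdot,u)/\beta},\qquad \pi^*_t=e^{(Q_t-V_t)/\beta}.$$
By telescoping, the regularized payoff of $\tilde\pi$ against $\nu^*$ equals $\langle\mu_0^j,V_0\rangle-\beta\,\mathrm{KL}(P_{\tilde\pi}\|P_{\pi^*})$. Hence $\pi^*$ induces $\mathrm{Br}_j(o)$. This payoff is at least $\Phi_{j,\beta}(\tilde o;o)$, with equality at $\tilde o=\mathrm{Br}_j(o)$. ∎

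The next lemma is the contraction argument of [7], stated for sets of minimizers.

> **Lemma 2 (Contraction criterion).** Suppose that, for every $k$ and every linear functional, the sets of its minimizers over $\mathcal W^k(\mu^k)$ and $\mathcal W^k(\mu'^k)$ are always within Hausdorff distance $\Lambda\|\mu^k-\mu'^k\|$. Then $\Gamma_\beta$ is Lipschitz with constant $\max_j(L_j+\Lambda L_j^a)/\beta$.

*Proof.* Let $\xi,\xi'$ be the flows of $\mathrm{Br}_j(o),\mathrm{Br}_j(o')$. Regard $\Delta=\Phi_j(\cdot;o')-\Phi_j(\cdot;o)$ as a function of the candidate's flow. Applying Lemma 1 at $o$ and at $o'$, adding, and using Pinsker's inequality gives
$$\beta\|\xi-\xi'\|^2\le\Delta(\xi')-\Delta(\xi).$$
Along the segment from $\xi$ to $\xi'$, the function $\Phi_j(\cdot;o)$ is piecewise affine. Its right derivative is the minimum of $\sum_t\langle\xi_t'-\xi_t,r_t^j(\cdot,\mu^j_t,\nu_t)\rangle$ over the current minimizers $\nu$. The same holds for $o'$. By (1), the two derivatives differ by at most $(L_j+\Lambda L_j^a)\|\mu-\mu'\|\,\|\xi-\xi'\|$. Integrating proves the claim. ∎

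One may take $\Lambda=1$ when $\varepsilon=0$, and $\Lambda=0$ when $\varepsilon=1$.

Our constructions reduce each best response to one number. Let $\mathcal U=[m]$ with $m$ even, and let a state $\mathsf a^-$ have initial mass $w>0$. The *bit* of a policy is
$$z=2\pi_0(\text{odd actions}\mid\mathsf a^-)-1\in[-1,1].$$
A population *carries a bit of mass $w$* if its state flow determines $z$ and its expected reward against any fixed flows is an affine function of $z$ alone. Let $o_z$ be induced by the following policy. At time $0$ in state $\mathsf a^-$ it has bit $z$ and is uniform within each parity class. Everywhere else it is uniform.

> **Lemma 3 (Bits).**
>
> **(3-a)** If population $j$ carries a bit of mass $w$, every best response has the form $o_z$. Suppose also that $\Phi_j(\cdot;o)=\text{const}+w\lambda z$ for $|z|\le z_0$, and that $|\tanh(\lambda/\beta)|<z_0$. Then $\mathrm{Br}_j(o)=o_{\tanh(\lambda/\beta)}$.
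>
> **(3-b)** Consider a symmetric game of two such populations, whose rewards do not depend on their own mean fields. Let $o_{\psi(z)}$ be the best response to $o_z$. If $\psi(z)=\tanh(Gz)$ near $0$ with $G>1$, then there are at least three equilibrium flows, and $\Gamma_\beta$ has an orbit of period two.

*Proof.* Put $I(z)=\frac{1+z}2\log(1+z)+\frac{1-z}2\log(1-z)$. Among policies with bit $z$ we have $\mathcal E\le T\log m-wI(z)$, with equality exactly at $o_z$. So the best response maximizes the concave function $\Phi_j(z)-\beta wI(z)$. Since $I'=\operatorname{artanh}$, the point $\tanh(\lambda/\beta)$ is a local maximizer, hence a global one. This proves (3-a).

In (3-b), $\psi$ is a continuous self-map of $[-1,1]$. For small $z>0$ we have $\psi(z)>z$ and $\psi(-z)<-z$. Hence $\psi$ has fixed points $z^-<0<z^+$ in addition to $0$. Each gives an equilibrium $(o_z,o_z)$. Moreover, $\mathrm{Br}$ exchanges $(o_{z^+},o_{z^-})$ and $(o_{z^-},o_{z^+})$. ∎

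## C. Ambiguity sets

The ambiguity set as a whole moves slowly with its center, even when its minimizers do not.

> **Lemma 4 (Motion of the ambiguity set).** Let $\mu,\mu'\in\mathcal F^k$ satisfy $H(\mu_t,\mu'_t)\le h$ for all $t$. For every $\nu\in\mathcal W^k(\mu)$ there is $\nu'\in\mathcal W^k(\mu')$ with $\|\nu-\nu'\|\le4h\sqrt{1-\varepsilon}$.

*Proof.* Put $\eta=2h\sqrt{1-\varepsilon}$, and fix $t$. Choose a measure $\sigma\le\min(\nu_t,\mu_t)$ of mass $1-\varepsilon$. On its support put $R=\mu'_t/\mu_t$. Then $\sigma\min(1,R)\le\min(\nu_t,\mu'_t)$. By Cauchy–Schwarz and $\sigma\le\mu_t$,
$$\sum_x\sigma(1-R)_+\le2\sum_x\sigma|1-\sqrt R|\le2\sqrt{1-\varepsilon}\,H(\mu_t,\mu_t')\le\eta.$$
Thus $d_{\rm TV}(\nu_t,\mu'_t)\le\varepsilon+\eta$ for every $t$. If $\eta=0$, take $\nu'=\nu$. Otherwise take $\nu'=(\varepsilon\nu+\eta\mu')/(\varepsilon+\eta)$, the interpolation used in [7]. It lies in $\mathcal W^k(\mu')$, and $\|\nu-\nu'\|\le2\eta$. ∎

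**Remark 2 (The role of feasibility).** Suppose the constraint $\nu\in\mathcal F^k$ is dropped. At each time, a linear functional is then minimized by removing mass $\varepsilon$ from the states in decreasing order of their coefficients and placing it on the last state. For a fixed order, this minimizer is a piecewise affine function of $\mu_t$ with column-stochastic derivative, so it is $1$-Lipschitz in $\ell^1$. Along the segment in the proof of Lemma 2, the order is piecewise constant and does not depend on $\mu$. That proof therefore gives contraction for all $\beta>L$, at every radius.

## D. Proof of Theorem 1

> **Theorem 1 (Deterministic dynamics).**
>
> **(1-a)** Let $0<\delta\le\frac12$, and let $K\ge1$ and $T\ge3$ be integers. There is a deterministic two-population game with $3K+8$ states, $2\lceil1/\delta\rceil$ actions, $|r^j_t|\le1$ and $L\le1$ that has the following property. For every $\varepsilon\in[\delta,1-\delta]$ and every $0<\beta<\delta K^{T-2}/64$, it has at least three equilibrium flows, and $\Gamma_\beta$ has an orbit of period two.
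>
> **(1-b)** In every deterministic game and at every radius, $\Gamma_\beta$ is a contraction for $\beta>3Tn^{T+3}L$.

The bounds of Section 3 follow by taking $\delta=\min(\varepsilon,1-\varepsilon)$ and adding unused states.

*Proof of (1-a).*

**Step 1 (Dynamics).** Put
$$m=2\lceil1/\delta\rceil,\qquad w=\delta/8,\qquad y^*=\frac{w}{4K},\qquad e=(K+1)y^*\le\frac w2 .$$
Both populations have the same dynamics, which consist of four components that do not communicate.

- *Wheel.* The states are vertices $\mathsf v_0,\dots,\mathsf v_K$ and arcs $\mathsf p_i,\mathsf q_i$ for $0\le i<K$. From $\mathsf v_i$ with $i<K$, odd actions lead to $\mathsf q_i$ and even actions to $\mathsf p_i$. The vertex $\mathsf v_K$ has the same transitions as $\mathsf v_0$. Every action sends $\mathsf p_i$ to $\mathsf v_i$ and $\mathsf q_i$ to $\mathsf v_{i+1}$. The initial mass is $w/(2K)$ on each arc and on each of $\mathsf v_0,\mathsf v_K$, and $w/K$ on each other vertex.
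- *Bit.* Mass $w$ starts at $\mathsf a^-$. At time $0$, odd actions lead to $\mathsf a^+$ and even actions to $\mathsf a^-$. Afterwards $\mathsf a^-$ is absorbing. From $\mathsf a^+$ or $\mathsf b^+$, odd actions lead to $\mathsf a^+$ and even actions to $\mathsf b^+$.
- *Gauge.* Mass $2e$ starts at $\mathsf a^0$. From $\mathsf a^0$ or $\mathsf b^0$, odd actions lead to $\mathsf a^0$ and even actions to $\mathsf b^0$.
- *Ballast.* The remaining mass $W=1-3w-2e\ge1-\delta/2$ starts at $\mathsf c^0$. At time $0$, action $1$ leads to $\mathsf c^1$ and the other actions to $\mathsf c^0$. Afterwards both states are absorbing.

Transitions at unreachable pairs $(t,x)$ are arbitrary. Under every policy, the vertices have total mass $w$ at all times. Under $o_z$, the wheel is stationary, $\mu_1(\mathsf b^0)=e$, and $\mu_T(\mathsf b^+)=w(1+z)/4$.

**Step 2 (Rewards).** For $t\in\mathcal T=\{1,3,4,\dots,T\}$, define $g_t:\mathcal X\to\{-1,0,1\}$ by applying every relevant row of the table. All other values are zero.

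| Times | $g_t=1$ on | $g_t=-1$ on |
|---|---|---|
| all $t\in\mathcal T$ | $\mathsf c^1$ | $\mathsf c^0$ |
| $t=1$ | $\mathsf a^0$ | $\mathsf b^0$ |
| $3\le t\le T$ | $\mathsf v_K$ | $\mathsf v_0$ |
| $3\le t\le T-1$ | all $\mathsf q_i$ | all $\mathsf p_i$ |
| $t=T$ | $\mathsf a^+$ | $\mathsf b^+$ |

For an opponent flow $\nu$, set
$$S(\nu)=\nu_1(\mathsf b^0)+\nu_T(\mathsf b^+)-\sum_{t\in\mathcal T}\langle g_t,\nu_t\rangle,\qquad Y(\nu)=(-1)^T\Big(\sum_i\nu_2(\mathsf q_i)-\frac{3w}4\Big).$$
Let $\chi$ equal $1$ on $\mathsf a^+$ and $\mathsf b^+$, $-1$ on $\mathsf a^-$, and $0$ elsewhere. For $t\in\mathcal T$, the reward is the time-$t$ part of $S/(4T)$, whatever the agent's own state. At time $2$ it is $\chi(x)Y(\nu)/2$.

Then $|r_t|\le1$ and $L\le\frac{T-1}{2T}+\frac12\le1$. A policy with bit $\tilde z$ earns
$$\frac{S(\nu)}{4T}+\frac{w\tilde z}{2}\,Y(\nu).\tag{2}$$
So each population carries a bit of mass $w$.

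**Step 3 (A lower bound on $S$, and its equality case).** Let the opponent's nominal flow be $\mu=\xi(o_z)$ with $|z|\le K^{1-T}$. For $\nu\in\mathcal W(\mu)$, put $d_t=\nu_t-\mu_t$. Since $\langle g_t,d_t\rangle\le\|d_t\|_1\le2\varepsilon$,
$$S(\nu)\ge S^*:=-\sum_{t\in\mathcal T}\big(\langle g_t,\mu_t\rangle+2\varepsilon\big).$$
Suppose equality holds. Then $\nu_1(\mathsf b^0)=\nu_T(\mathsf b^+)=0$. Also, for each $t\in\mathcal T$, we have $\langle g_t,d_t\rangle=2\varepsilon$, and $d_t$ vanishes wherever $g_t$ does.

The ballast deviation $\gamma=d_t(\mathsf c^1)=-d_t(\mathsf c^0)$ is the same for all $t\ge1$. Equality at time $1$ gives $\gamma=\varepsilon-e$.

On the wheel, $d_1=0$, so $d_2$ vanishes on the vertices. For $t\ge3$, $d_t(\mathsf v_i)=0$ when $0<i<K$. The vertices have fixed total mass, so also $d_t(\mathsf v_0)+d_t(\mathsf v_K)=0$. It follows that $d_t(\mathsf p_i)=-d_t(\mathsf q_i)$ at all times.

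For $2\le t<T$ and $0<i<K$,
$$0=d_{t+1}(\mathsf v_i)=d_t(\mathsf q_{i-1})-d_t(\mathsf q_i).$$
Hence $d_t(\mathsf q_i)=y_t$ does not depend on $i$, and $d_{t+1}(\mathsf v_K)=-d_{t+1}(\mathsf v_0)=y_t$. Finally, $d_T(\mathsf a^-)=0$ gives $d_T(\mathsf a^+)=-d_T(\mathsf b^+)=w(1+z)/4$.

The equalities at times $3,\dots,T$ now read
$$y_{t-1}+Ky_t=e\quad(3\le t<T),\qquad y_{T-1}+\frac{w(1+z)}4=e.$$
The radius has cancelled, because the ballast absorbs it. The unique solution is
$$y_t=y^*-(-K)^{T-1-t}\,\frac{wz}4\qquad(2\le t<T).\tag{3}$$
Since $\sum_i\nu_2(\mathsf q_i)=w/2+Ky_2$, we obtain
$$Y(\nu)=Y^*:=K^{T-2}\,wz/4 .$$

**Step 4 (The bound is attained).** Since $|z|\le K^{1-T}$, (3) gives $|y_t-y^*|\le y^*/K$. Thus $0\le y_t\le w/(2K)$ and $Ky_2\le e$. Modify the policy of $o_z$ as follows.

- For $2\le t<T$, at time $t-1$ play an odd action at every vertex with probability $\frac12+Ky_t/w$.
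- Play odd actions on the gauge at time $0$, and at $\mathsf a^+$ and $\mathsf b^+$ at time $T-1$.
- At time $0$, send an extra mass $\varepsilon-e$ to $\mathsf c^1$. This is possible because $0\le\varepsilon-e\le1-\delta\le W(1-1/m)$.

The resulting flow has $\nu_1(\mathsf b^0)=\nu_T(\mathsf b^+)=0$ and $\|d_t\|_1=\langle g_t,d_t\rangle=2\varepsilon$ for $t\in\mathcal T$. At time $2$, $\frac12\|d_2\|_1=\varepsilon-e+Ky_2\le\varepsilon$. So it belongs to $\mathcal W(\mu)$ and attains $S^*$.

**Step 5 (The best response near zero).** We use the exact-perturbation principle for linear programs [10], in a form that is uniform in $\mu$. The set $\{\nu\in\mathcal W(\mu):S(\nu)\le S^*\}$ is a nonempty polyhedron on which $Y=Y^*$. Write each total-variation constraint as $\langle g,\nu_t\rangle\le\langle g,\mu_t\rangle+2\varepsilon$ for all sign vectors $g$. Then the constraint matrix does not depend on $z$. By (F1), there is $C>0$, independent of $z$, such that
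$$|Y(\nu)-Y^*|\le C\,(S(\nu)-S^*)\qquad\text{for all }\nu\in\mathcal W(\mu).$$
Therefore, for $|\tilde z|\le1/(2TCw)$, the minimum of (2) equals $S^*/(4T)+w\tilde zY^*/2$. By (3-a), for all sufficiently small $z$,
$$\psi(z)=\tanh\frac{Y^*}{2\beta}=\tanh\Big(\frac{\delta K^{T-2}}{64\beta}\,z\Big).$$
Assertion (3-b) completes the proof. ∎

*Proof of (1-b).* Fix a population. Introduce a variable $q_t(x,y)\ge0$ for each transition $x\to y$ available at time $t<T$. Introduce variables $\nu_t(x)$ and $s_t(x)\ge0$ for $1\le t\le T$, and put $\nu_0=\mu_0$. Since the dynamics are deterministic, $\mathcal W(\mu)$ is the projection of the polyhedron
$$\sum_yq_t(x,y)=\nu_t(x),\qquad \sum_xq_t(x,y)=\nu_{t+1}(y),$$
$$\nu_t(x)-s_t(x)\le\mu_t(x),\qquad\sum_xs_t(x)\le\varepsilon .$$
There are at most $3n^2T$ variables.

Split each pair $(t,x)$ into two nodes joined by an arc that carries $\nu_t(x)$. The equalities then form a submatrix of a directed incidence matrix, which is totally unimodular. Total unimodularity is preserved by appending signed unit rows, signed unit columns, and signed copies of rows. So all rows other than the $T$ budget rows form a totally unimodular matrix, and it remains so when further unit rows are appended.

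Each budget row is a sum of $n$ unit rows. By multilinearity, every subdeterminant of the full matrix has absolute value at most $n^T$. By (F2), and summing over the $n$ states, Lemma 2 applies with
$$\Lambda=n\cdot3n^2T\cdot n^T=3Tn^{T+3}.\qquad∎$$

## E. Proof of Theorem 2

> **Theorem 2 (Stochastic dynamics).** For every $0<\varepsilon<1$ and $\bar\beta>0$, there is a two-population game with six states, $4\lceil8/(1-\varepsilon)\rceil$ actions, $T=1$, $|r_1^j|\le1$ and $L\le1$ that has the following property. For every $0<\beta\le\bar\beta$, it has at least three equilibrium flows, and $\Gamma_\beta$ has an orbit of period two.

*Proof.* We describe the construction for any number of populations, since Appendix F uses it again. A flow is identified with its law at time $1$.

**Step 1 (Dynamics).** Fix $0<\tau\le\frac13$, and put
$$w=\frac{1-\varepsilon}2,\qquad\kappa=\frac{w\tau}2,\qquad m=4\lceil4/w\rceil .$$
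The states are $\mathsf a^-,\mathsf a^+,\mathsf b^+,\mathsf b,\mathsf q,\mathsf p$. Mass $w$ starts at $\mathsf a^-$, and mass $1-w=w+\varepsilon$ starts at $\mathsf p$.

From $\mathsf a^-$, even actions lead to $\mathsf a^-$ and actions $u\equiv1\pmod4$ lead to $\mathsf a^+$. Actions $u\equiv3\pmod 4$ lead to $\mathsf b^+$ with probability $\varepsilon$, and to $\mathsf a^+$ otherwise.

From $\mathsf p$, action $u$ leads to the law $(w\delta_{\mathsf p}+\varepsilon F_u)/(1-w)$. In the coordinates $(\mathsf b,\mathsf q,\mathsf p)$,
$$F_1=(0,\tfrac13,\tfrac23),\qquad F_2=(\kappa,\tfrac12,\tfrac12-\kappa),\qquad F_u=(\rho,0,1-\rho)\quad(u\ge3).$$
The number $\rho$ is defined by
$$\frac\kappa m+\Big(1-\frac2m\Big)\rho=1-\frac w4+\frac\kappa2 .$$
The right side lies between $\kappa/m$ and $1-w/6\le1-2/m$, so $\rho\in[0,1]$.

Define
$$B(\nu)=\frac{\nu(\mathsf b)+\nu(\mathsf b^+)}\varepsilon,\qquad y(\nu)=\frac{6\nu(\mathsf q)}\varepsilon-2,$$
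$$s(\mu)=B(\mu)-1,\qquad Y(\mu)=\min\{1,s(\mu)_+/\kappa\}.$$
The flow $\mu$ of $o_z$ satisfies
$$\mu(\mathsf b^+)=\frac{\varepsilon w(1+z)}4,\qquad\mu(\mathsf b)=\varepsilon\Big(1-\frac w4+\frac\kappa2\Big),\qquad s(\mu)=\frac\kappa2\Big(1+\frac z\tau\Big).\tag{4}$$
Thus $Y$ rises from $0$ to $1$ as $z$ crosses the short interval $[-\tau,\tau]$.

**Step 2 (The worst case).**

> **Lemma 5 (Amplifier).** Let $\mu$ be feasible with $\mu(\mathsf b)\ge2\varepsilon/3$, and let $0\le c\le\kappa$. Then
> $$\min_{\nu\in\mathcal W(\mu)}\,[B(\nu)-c\,y(\nu)]=s(\mu)_+-c\,Y(\mu).$$

To prove the lemma, write $s=s(\mu)$ and $Y=Y(\mu)$. Let $\nu\in\mathcal W(\mu)$ be induced by a policy that uses action $2$ at $\mathsf p$ with probability $\lambda$. Then $y(\nu)\le\lambda\le\min\{1,B(\nu)/\kappa\}$. The total-variation constraint gives $B(\nu)\ge s_+$. The function $B\mapsto B-c\min\{1,B/\kappa\}$ is nondecreasing, which proves the lower bound.

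For attainment, modify a policy that induces $\mu$. At $\mathsf p$, use action $2$ with probability $Y$ and action $1$ otherwise. At $\mathsf a^-$, shift probability from actions $u\equiv3$ to actions $u\equiv1$ until $\nu(\mathsf b^+)=\varepsilon(s-\kappa)_+$. This is possible because $\mu(\mathsf b)\le\varepsilon$ implies $\varepsilon s\le\mu(\mathsf b^+)$. Then $B(\nu)=s_+$ and $y(\nu)=Y$. Moreover,
$$\nu(\mathsf q)\ge\tfrac\varepsilon3\ge\mu(\mathsf q),\qquad\nu(\mathsf p)\ge w+\tfrac\varepsilon3\ge\mu(\mathsf p),\qquad\nu(\mathsf b)\le\varepsilon\kappa\le\mu(\mathsf b).$$
So $\nu\le\mu$ on $\{\mathsf b,\mathsf b^+\}$ and $\nu\ge\mu$ elsewhere. Hence $d_{\rm TV}(\nu,\mu)=\varepsilon(1+s-s_+)\le\varepsilon$, and the lemma is proved.

**Step 3 (Rewards).** Give population $j$ a set $N_j$ of at most two other populations, signs $\sigma_{jk}=\pm1$, and a bias $|h_j|\le1$. With $\chi$ as in Appendix D, let
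$$r_1^j(x,\nu)=\frac\varepsilon4\sum_{k\in N_j}\Big(B(\nu^k)-\frac\kappa2y(\nu^k)\Big)+\frac{\varepsilon\chi(x)}{256}\Big(h_j+\sum_{k\in N_j}\sigma_{jk}y(\nu^k)\Big).$$
Every coefficient of $\nu^k$ has absolute value at most $\frac14$, so $L\le\frac12$. Since $|\varepsilon B|\le1$ and $|\varepsilon y|\le6$, we also have $|r_1^j|\le1$. Each population carries a bit of mass $w$.

For a candidate with bit $\tilde z$, the inner problem separates over $k\in N_j$. The $k$-th part is $\varepsilon/4$ times the problem of Lemma 5, with $c=\kappa/2-\sigma_{jk}w\tilde z/64$. This $c$ lies in $[0,\kappa]$ when $|\tilde z|\le16\tau$.

Suppose $\mu^k(\mathsf b)\ge2\varepsilon/3$ for all $k\in N_j$. By Lemma 5 and (3-a), the best response is $o_{z_j}$ with
$$z_j=\tanh\frac{\varepsilon\theta_j}{256\beta},\qquad\theta_j=h_j+\sum_{k\in N_j}\sigma_{jk}Y(\mu^k),\tag{5}$$
provided that this value satisfies $|z_j|<16\tau$.

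**Step 4 (Two populations).** Take $M=2$, $N_j=\{3-j\}$, $\sigma_{jk}=1$ and $h_j=-\frac12$. By (4) and (5),
$$\psi(z)=\tanh\frac{\varepsilon z}{512\,\tau\beta}$$
near zero. Choose $\tau<\varepsilon/(512\bar\beta)$ and apply (3-b). ∎

## F. Proofs of Theorems 3 and 4

Call $o'$ a *$\zeta$-best response* to $o$ if each $o'^j$ maximizes $\Phi_{j,\beta}(\cdot;o)$ up to an additive error $\zeta\ge0$.

> **Theorem 3 (Convergence to a floor).** Let $\varepsilon\in[0,1]$, and let $\beta>0$ satisfy $\beta\ge12L$. If $o'$ is a $\zeta$-best response to $o$, then
> $$\phi(o')\le\tfrac12\phi(o)+256\,\varepsilon^2(1-\varepsilon)L^2/\beta+\tfrac52\zeta.$$
> Consequently, after $i$ such steps from $o$, the exploitability is at most $2^{-i}\phi(o)+512\,\varepsilon^2(1-\varepsilon)L^2/\beta+5\zeta$.

*Proof.*

**Step 1 (Reduction to a cross difference).** Let $\mu,\mu'$ be the flows of $o,o'$, and put $h=\max_kH(o^k,o'^k)$. Lemma 1 and the triangle inequality through $\mathrm{Br}_k(o)$ give
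$$\beta h^2\le2(\phi(o)+\zeta).\tag{6}$$
Fix $j$. Put $\tilde o=\mathrm{Br}_j(o')$, $d=H(\tilde o,o'^j)$, and $\Delta=\Phi_j(\cdot;o')-\Phi_j(\cdot;o)$. In the same way, $d^2\le2H^2(\tilde o,\mathrm{Br}_j(o))+2\zeta/\beta$. Hence
$$\Phi_{j,\beta}(\tilde o;o)-\Phi_{j,\beta}(o'^j;o)\le\zeta-\beta H^2(\tilde o,\mathrm{Br}_j(o))\le2\zeta-\tfrac\beta2d^2 .$$
With $D=\Delta(\tilde o)-\Delta(o'^j)$, it follows that
$$\phi_j(o')\le2\zeta-\tfrac\beta2d^2+D.\tag{7}$$

**Step 2 (A bound for small radii).** Let $\nu\in\mathcal W_j(\mu)$ be a worst case for $\tilde o$, and let $\nu'\in\mathcal W_j(\mu')$ be a worst case for $o'^j$. Using each as a feasible point for the other candidate gives
$$D\le\sum_t\big\langle\xi_t(\tilde o)-\mu'^j_t,\ r_t^j(\cdot,\mu'^j_t,\nu'_t)-r_t^j(\cdot,\mu^j_t,\nu_t)\big\rangle .$$
We have $\|\xi(\tilde o)-\mu'^j\|\le2d$, $\|\mu-\mu'\|\le2h$ and $\|\nu-\nu'\|\le2h+4\varepsilon$. By (1),
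$$D\le4Ldh+8L\varepsilon d .$$

**Step 3 (A bound for large radii).** The terms $b^j_t$ do not involve $\nu$, and they contribute at most $4L_jdh$ to $D$. By Lemma 4, the rest of $\Delta$ has absolute value at most $4L_j^ah\sqrt{1-\varepsilon}$ at every candidate. Hence
$$D\le4Ldh+8Lh\sqrt{1-\varepsilon}.$$

**Step 4 (Combining the bounds).** Since $\beta\ge12L$, Young's inequality gives
$$4Ldh\le\tfrac\beta4d^2+\tfrac\beta8h^2,\qquad 8L\varepsilon d\le\tfrac\beta4d^2+\tfrac{64L^2\varepsilon^2}\beta,\qquad 8Lh\sqrt{1-\varepsilon}\le\tfrac\beta8h^2+\tfrac{128L^2(1-\varepsilon)}\beta .$$
Substituting in (7),
$$\phi_j(o')\le2\zeta+\tfrac\beta4h^2+\min\{64\varepsilon^2,128(1-\varepsilon)\}\,L^2/\beta .$$
The minimum is at most $256\varepsilon^2(1-\varepsilon)$: use its first entry if $\varepsilon\le\frac34$, and its second otherwise. Now apply (6). ∎

> **Theorem 4 (The floor is optimal).** Fix rationals $0<\varepsilon<1$ and $\beta\ge12$, and put $\alpha=\varepsilon^2(1-\varepsilon)/\beta$. Consider games with rational data, affine rewards and $L\le1$.
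>
> **(4-a)** A profile with $\phi\le600\alpha$ can be computed in polynomial time.
>
> **(4-b)** Computing a profile with $\phi\le10^{-10}\alpha$ is PPAD-hard. This holds with $T=1$, six states, $4\lceil8/(1-\varepsilon)\rceil$ actions and $|r^j_1|\le1$, and with each reward depending on at most two other populations.

*Proof of (4-a).* The function $\Phi_{j,\beta}(\cdot;o)$ is concave on an explicit polytope. It can be evaluated to any precision by solving a linear program and approximating logarithms. The ellipsoid method [4] therefore finds an $\alpha$-best response in polynomial time. At each iteration, round the policy to a fixed polynomial number of bits and absorb the loss into this tolerance.

Start from the uniform policies, whose exploitability is at most exponential in the input length. By Theorem 3 with $\zeta=\alpha$, polynomially many iterations give $\phi\le\alpha+512\alpha+5\alpha$. ∎

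*Proof of (4-b).*

**Step 1 (The game).** Take an instance of (F3). Use the construction of Appendix E with one population per node and $\tau=\varepsilon/(2560\beta)$. We implement the gates by thresholds, as in [3]. Writing $Y_k=Y(\mu^k)$, choose the inputs, signs and biases in (5) as follows.

- For a NOR gate with inputs $k,k'$ and output $j$, let $\theta_j=\frac12-Y_k-Y_{k'}$.
- For a PURIFY gate with input $k$ and outputs $j,j'$, let $\theta_j=Y_k-\frac14$ and $\theta_{j'}=Y_k-\frac34$.

The game is constructed in polynomial time. Let $o$ be a profile with flow $\mu$ and $\phi(o)\le10^{-10}\alpha$.

**Step 2 (Each population is close to its best response).** By (3-a), $\mathrm{Br}_j(o)=o_{z_j}$ for some $z_j$. Let $P$ and $Q$ be the path laws of $o^j$ and $o_{z_j}$, and put $H=H(P,Q)$. By Lemma 1,
$$H^2\le2\cdot10^{-10}\,\varepsilon^2w/\beta^2\le\tau^2w/256 .$$
Define a function of the initial state and action by
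$$G(x,u)=\mathbf 1\{x=\mathsf a^-,\ u\equiv3\ (\mathrm{mod}\ 4)\}-\mathbf 1\{x=\mathsf p\}\,\frac{1-F_u(\mathsf b)}{1-w}.$$
Let $G_-$ be its negative part. For any policy with flow $\xi$, we have $\mathbb E\,G=s(\xi)$ and $\mathbb E\,G_-=1-\xi(\mathsf b)/\varepsilon$. Also $|G|\le2$, and (4) gives $\mathbb E_Q|G|\le w$. Hence $\mathbb E_QG^2\le2w$.

Since $|P-Q|\le|\sqrt P-\sqrt Q|\,(2\sqrt Q+|\sqrt P-\sqrt Q|)$, Cauchy–Schwarz yields
$$|\mathbb E_PG-\mathbb E_QG|\le2\sqrt{2w}\,H+2H^2\le\tau w/4=\kappa/2 .$$
The same estimate holds for $G_-$. Together with (4), these give
$$\Big|s(\mu^j)-\frac\kappa2\Big(1+\frac{z_j}\tau\Big)\Big|\le\frac\kappa2,\qquad\mu^j(\mathsf b)\ge\varepsilon\Big(1-\frac w4\Big)\ge\frac{2\varepsilon}3.\tag{8}$$

**Step 3 (Threshold behavior).** By (8), Lemma 5 applies to every population. Since $|\theta_j|\le\frac32$, we have $|\tanh(10\tau\theta_j)|\le15\tau<16\tau$. So (5) applies and gives $z_j=\tanh(10\tau\theta_j)$. As $\tanh(2.5\tau)\ge2\tau$ for $\tau\le1/2560$, (8) implies
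$$\theta_j\ge\tfrac14\ \Longrightarrow\ Y_j=1,\qquad\quad\theta_j\le-\tfrac14\ \Longrightarrow\ Y_j=0 .$$

**Step 4 (Decoding).** Assign node $j$ the value $Y_j$ if $Y_j\in\{0,1\}$, and $\bot$ otherwise.

At a NOR gate, two inputs equal to $0$ give $\theta_j=\frac12$, so the output is $1$. An input equal to $1$ gives $\theta_j\le-\frac12$, so the output is $0$.

At a PURIFY gate, $Y_k=0$ forces both outputs to $0$, and $Y_k=1$ forces both to $1$. In general, $Y_k\ge\frac12$ forces $Y_j=1$, and $Y_k\le\frac12$ forces $Y_{j'}=0$. So at least one output lies in $\{0,1\}$.

The assignment satisfies every gate, and (F3) completes the proof. ∎
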